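# Galerkin model reduction that preserves the decay time of partially damped pipe networks up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reduction for linear pressure waves in a pipe network. The coefficients are constant on each pipe, and the friction may vanish on some pipes. We assume that every cycle and every path between two ports contains a pipe with friction, which is equivalent to exponential stability of the network. Any $n$-dimensional flux space whose associated pressures include the constants is then enlarged to a Galerkin model of the partial differential equations of order at most $15n$. This model conserves mass, obeys the physical energy balance, and has unique steady states. For zero input its energy satisfies $E(t)\le 2e^{-t/(27T)}E(0)$, where $T$ is the time integral of the norm of the exact solution semigroup. For Krylov spaces and $m$ ports, $2L$ moments are matched with order at most $15(m(L+1)+1)$, whatever the size of the network. In the worst case over the prescribed space, the decay time and the order are optimal up to absolute factors. An example shows that the construction of Egger, Kugler, Liljegren-Sailer, Marheineke and Mehrmann admits no such decay estimate.

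**Keywords:** port-Hamiltonian systems, Galerkin projection, structure-preserving model reduction, localized damping, exponential stability, Sylvester equation

**AMS classification:** 35L50, 35R02, 65M60, 93B11, 93D23

## 1. Introduction

We consider reduced models for pressure waves in a network of pipes. Such a model should conserve mass, reproduce the energy balance, and relax to equilibrium about as fast as the network does. The energy balance survives any Galerkin projection, and conservation of mass costs one basis function. The speed of relaxation is harder to retain, because a projection can create oscillations that hardly feel the friction.

Egger, Kugler, Liljegren-Sailer, Marheineke and Mehrmann [3, Theorem 5.5] proved that Krylov spaces, modified to satisfy certain compatibility conditions, give well-posed models with mass conservation, energy dissipation, uniform exponential stability, and unique steady states. Their argument builds on [2] and requires positive friction on every pipe. Their flux space contains all divergence-free flows, so its dimension grows with the number of cycles. Later work provided a posteriori error bounds [15] and compatible reduced models for nonlinear flow [10]. The stability analysis was extended to Hilbert complexes in [4], again for uniformly positive damping.

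When the damping acts only on a part of the domain, standard discretizations need not decay uniformly; see [13, 16], and [11] for a recent example. The usual remedy is numerical viscosity [5, 13, 16], which adds a mesh dependent term to the energy balance. In model reduction, stability can also be enforced by projecting in a Lyapunov scalar product in place of the physical one; see, e.g., [12].

In this paper we extend the theorem of [3] to every exponentially stable network of the type described in Section 2. We keep the Galerkin form and the Krylov spaces, but enlarge the spaces differently. The result, Theorem 5.4, improves on [3] in three respects.

- Positive friction is replaced by a condition on the graph that is necessary and sufficient.
- The decay time of the reduced model is at most $77$ times the actual decay time of the network. For the models of [3] this ratio is unbounded, even among networks with positive friction.
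- The bound on the order depends only on the numbers of ports and moments.

We are not aware of an earlier construction that achieves such a decay estimate for arbitrary prescribed spaces and degenerate damping.

Several of the tools are known. Enrichment by a right inverse of the divergence appears in [3] and, in the form of supremizers, in [14]. Sylvester equations and mirrored poles are standard in interpolatory reduction [7, 8]. We also use the isometric dilation of a contraction [9] and a modified energy of the type employed in [2, 4]. The new step is to couple two nested reduced models that cannot share a weakly damped oscillation, and to realize the coupled system as a single Galerkin projection.

Section 2 introduces the problem and the idea. Part I contains the construction and the main theorem, and Part II shows in which sense the theorem is sharp. Two auxiliary results, on the infinite dimensional problem and on its finite element approximation, are proved in the appendix.

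## 2. Model problem and outline of the approach

### 2.1. Model problem

Let $(\mathcal V,\mathcal E)$ be a finite, connected, directed graph whose edges are intervals with coordinate $\xi$. The vertices of degree one are the ports, and their number is $m\ge1$. The other vertices form the set $\mathcal V_0$. On each pipe we consider
$$
a\,\partial_tp+\partial_\xi q=0,\qquad b\,\partial_tq+\partial_\xi p+d\,q=0,
$$
where $a,b>0$ and $d\ge0$ are constant on the pipe. At $v\in\mathcal V_0$ the pressure $p$ is continuous and the flux satisfies $\sum_e n^e(v)q^e(v)=0$. Here $n^e=-1$ at the start of $e$ and $n^e=1$ at its end. At a port $v$, the input is $u_v=p(v)$ and the output is $y_v=(Bq)_v:=-n^e(v)q^e(v)$.

Let $H_p$ and $H_q$ be the real space $L^2(\mathcal E)$ with weights $a$ and $b$, respectively, and set $X=H_p\times H_q$. All scalar products, norms and adjoints refer to these spaces, which we complexify in spectral arguments. Let $\mathcal Q$ consist of the pipewise $H^1$ fluxes that satisfy the balance condition at $\mathcal V_0$. We define
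$$
Gq=a^{-1}\partial_\xi q\quad(q\in\mathcal Q),\qquad D=d/b,\qquad |q|_D^2=\langle Dq,q\rangle .
$$
We write $\delta_-$ and $\delta_+$ for the minimum and maximum of $D$, and $\mathcal N$ for the kernel of $G$. The weak form of the problem is
$$
\begin{aligned}
\langle\dot p,p'\rangle+\langle Gq,p'\rangle&=0,\\
\langle\dot q,q'\rangle-\langle p,Gq'\rangle+\langle Dq,q'\rangle&=u\cdot Bq',\qquad y=Bq,
\end{aligned}\tag{2.1}
$$
for all $p'\in H_p$ and $q'\in\mathcal Q$.

The domain of $G^*=-b^{-1}\partial_\xi$ consists of the continuous, pipewise $H^1$ pressures that vanish at the ports. For $u=0$, the state $x=(p,q)$ solves $\dot x=Ax$, where
$$
A(p,q)=(-Gq,\;G^*p-Dq),\qquad A^*(p,q)=(Gq,\;-G^*p-Dq).
$$
Both operators have the domain $\operatorname{dom}G^*\times\mathcal Q$. They have compact resolvent and generate contraction semigroups.

### 2.2. Basic properties

Let $E=\frac12\|x\|^2$ denote the energy. As in [3], we wish to preserve the following properties.

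- **(P1)** Conservation of mass: $\frac{d}{dt}\langle p,1\rangle=\sum_v y_v$.
- **(P2)** Energy balance: $\dot E=-|q|_D^2+y\cdot u$.
- **(P3)** Exponential stability: $E(t)\le Ce^{-\gamma(t-s)}E(s)$ for $t\ge s$ and $u=0$, with $C,\gamma>0$.
- **(P4)** For each constant input there is a unique steady state.

We measure the speed of relaxation by the *decay time*
$$
T=\int_0^\infty\|e^{tA}\|\,dt .
$$
It is finite if and only if (P3) holds, and then $T\le(2+\ln C)/\gamma$ for every admissible pair $C,\gamma$. Set
$$
\Psi=\inf\{\|(i\omega-A)x\|:\ \omega\in\mathbb R,\ x\in\operatorname{dom}A,\ \|x\|=1\}.
$$
By [17, Theorem 1.3], every contraction semigroup on a Hilbert space satisfies $\|e^{tA}\|\le e^{\pi/2-t\Psi}$. Together with the Laplace representation of the resolvent, this gives
$$
1/\Psi\le T\le(1+\pi/2)/\Psi. \tag{2.2}
$$

Our assumption on the friction is the following.

- **(F)** Every cycle, and every path joining two different ports, contains a pipe with $d>0$. Orientations are ignored here.

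**Lemma 2.1.** *The decay time $T$ is finite if and only if (F) holds. If (F) fails, then steady states are not unique.*

Conditions of this kind are known in the control theory of graphs; see [1]. A proof for the present system is given in Section A1.

### 2.3. Reduced models

Let $P\subset H_p$ and $Q\subset\mathcal Q$ be finite dimensional. The *Galerkin model on $P\times Q$* is (2.1) with solution and test functions in $P\times Q$. Its *order* is $\dim P+\dim Q$. This is the form of reduced model used in [3], with the junction constraints eliminated. We denote its generator by $\widehat A$ and define $\widehat T$ and $\widehat\Psi$ as above. They also satisfy (2.2).

### 2.4. Overview

Given a flux space $W$, we first build a Galerkin model on a space $X_0\supset GW\times W$. It may have weakly damped oscillations. A Sylvester equation then gives a larger space $X_1$ whose model cannot follow these oscillations. We run both models, average their outputs, and weakly damp the difference of their fluxes. Finally, we store the difference of the two states in rapidly oscillating functions on which the physical friction produces exactly the required damping. This turns the coupled system into a Galerkin model.

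# Part I: Model reduction

Throughout this part we assume (F). Then $A$ is invertible. Since $\frac{d}{dt}\|x\|^2\ge-2\delta_+\|x\|^2$ along classical solutions with $u=0$, we also have $\|e^{tA}\|\ge e^{-\delta_+t}$. Hence
$$
\|A^{-1}\|\le T,\qquad 1/\delta_+\le T. \tag{2.3}
$$

## 3. Structure-preserving projection

### 3.1. Compatible pairs

For $p\in H_p$, let $Zp\in\mathcal Q$ be the flux component of $-A^{-1}(p,0)$.

**Lemma 3.1 (Right inverse).** *Let $r=\|A^{-1}\|$. For all $p\in H_p$ and $q\in\mathcal Q$,*
$$
GZp=p,\qquad \|Zp\|\le r\|p\|,\qquad |Zp|_D^2\le r\|p\|^2,\qquad \|q-ZGq\|^2\le r|q|_D^2 .
$$

*Proof.* If $-A(p',q')=(f,g)$, then $Gq'=f$ and $Dq'-G^*p'=g$. Consequently
$$
|q'|_D^2=\langle(f,g),(p',q')\rangle\le r\|(f,g)\|^2,\qquad
\langle Dq',\nu\rangle=\langle g,\nu\rangle\quad(\nu\in\mathcal N).
$$
The choice $(f,g)=(p,0)$ gives the first three assertions, and also $\langle DZp,\nu\rangle=0$ for $\nu\in\mathcal N$.

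Now let $\nu=q-ZGq$, which belongs to $\mathcal N$. The orthogonality just proved implies $|\nu|_D\le|q|_D$. With $(f,g)=(0,\nu)$ we obtain
$$
\|\nu\|^2=\langle Dq',\nu\rangle\le|q'|_D|\nu|_D\le\sqrt r\,\|\nu\|\,|q|_D. \qquad\square
$$

We call a pair $(P,Q)$ *compatible* if $GQ=P$ and $ZP\subset Q$. Every $W\subset\mathcal Q$ generates the compatible pair $(GW,\,W+ZGW)$. The pairs used in [3] satisfy $GQ=P$ and $\mathcal N\subset Q$, so they are compatible too.

### 3.2. Moment matching

Consider the symmetric bilinear form
$$
\beta_s(x,x')=-s\langle p,p'\rangle-\langle Gq,p'\rangle-\langle p,Gq'\rangle+\langle(s+D)q,q'\rangle
$$
on $H_p\times\mathcal Q$. Fix a shift $s_0\ge0$. For $s$ near $s_0$ and $u\in\mathbb R^m$, the problem $\beta_s(x_u,x')=u\cdot Bq'$ has a unique solution $x_u(s)$, which is analytic in $s$. To see this, subtract a continuous piecewise linear pressure with port values $u$ and apply $(s-A)^{-1}$. The transfer function is $H(s)u=Bq_u(s)$, and its Taylor coefficients at $s_0$ are the *moments*.

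Let $(p_u^l,q_u^l)$ be the Taylor coefficients of $x_u$ at $s_0$. Up to signs, these are the Krylov iterates of [3]. For $L\ge1$ set
$$
W^L=\operatorname{span}\{q_u^l:\ u\in\mathbb R^m,\ 0\le l<L\}+\operatorname{span}\{Z1\},
$$
where $l=L$ is also included if $s_0=0$. Then $1\in GW^L$ and $\dim W^L\le m(L+1)+1$. The next lemma is standard; cf. [3, 6].

**Lemma 3.2 (Moment matching).** *An exponentially stable Galerkin model with $P\supset GW^L$ and $Q\supset W^L$ matches the first $2L$ moments.*

*Proof.* We have $Gq_u^l=-s_0p_u^l-p_u^{l-1}$, with $p_u^{-1}=0$. Thus $(p_u^l,q_u^l)\in P\times Q$ for $l<L$. These coefficients satisfy the recursion that uniquely determines the Taylor coefficients of the Galerkin solution $\widehat x_u$. Hence $x_u-\widehat x_u=O(|s-s_0|^L)$ in $H_p\times\mathcal Q$. Symmetry and Galerkin orthogonality give
$$
v\cdot(H(s)-\widehat H(s))u=\beta_s(x_u-\widehat x_u,\,x_v-\widehat x_v)=O(|s-s_0|^{2L}).\qquad\square
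$$

## 4. Subspace construction

Let $W\subset\mathcal Q$ be any space of finite dimension $n$ with $1\in GW$.

### 4.1. Construction of the spaces $X_0$ and $X_1$

Set
$$
P_0=GW,\qquad Q_0=W+ZP_0,\qquad X_0=P_0\times Q_0. \tag{4.1}
$$
Let $A_0$ be the generator of the Galerkin model on $X_0$. It generates contractions, but it need not be exponentially stable. We write $\Pi(p,q)=(0,q)$.

**Lemma 4.1 (Sylvester equation).** *The operator*
$$
Y=\int_0^\infty e^{tA^*}\,\Pi\,e^{tA_0}\,dt
$$
*maps $X_0$ into $\operatorname{dom}A^*$. It satisfies $\|Y\|\le T$ and*
$$
A^*Y+YA_0=-\Pi\qquad\text{on }X_0. \tag{4.2}
$$

*Proof.* The norm bound follows from $\|\Pi e^{tA_0}\|\le1$. For $z\in\operatorname{dom}A$ and $x\in X_0$, integrate the derivative of $\langle e^{tA}z,\Pi e^{tA_0}x\rangle$ over $(0,\infty)$. This gives
$$
-\langle z,\Pi x\rangle=\langle Az,Yx\rangle+\langle z,YA_0x\rangle,
$$
which proves the remaining assertions. $\square$

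If $A_0x=\lambda x$, then $Yx=-(A^*+\lambda)^{-1}\Pi x$. Thus $Y$ collects responses of the adjoint network at the mirrored poles of the first model. Let $Y_q$ denote its flux component and set
$$
W_1=W+Y_qX_0,\qquad P_1=GW_1,\qquad Q_1=W_1+ZP_1,\qquad X_1=P_1\times Q_1. \tag{4.3}
$$
Both pairs $(P_j,Q_j)$ are compatible, and $X_0\subset X_1$. Since $\dim X_0\le3n$, we have
$$
\dim P_0\le n,\quad\dim Q_0\le2n,\quad\dim P_1\le4n,\quad\dim Q_1\le8n. \tag{4.4}
$$
We further define a time scale and a piecewise constant coefficient by
$$
\tau=\max\{\|A^{-1}\|,\ \|Y\|,\ 1/\delta_+\},\qquad R=\max\{1/\tau-D,\,0\}. \tag{4.5}
$$
By (2.3) and Lemma 4.1 we have $\tau\le T$. The function $D+R=\max\{D,1/\tau\}$ takes its values in $[\delta_-,\delta_+]$.

### 4.2. An oscillating copy of $X_1$

We next construct an orthogonal copy of $X_1$ on which the friction $D$ acts in the way that $D+R$ acts on $X_1$.

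**Lemma 4.2.** *There are linear isometries $S_p:P_1\to H_p$ and $S_q:Q_1\to H_q$, with $S_qQ_1\subset\mathcal Q$ and $BS_q=0$, such that for all $p,p'\in P_1$ and $q,q'\in Q_1$,*
$$
\langle GS_qq,S_pp\rangle=\langle Gq,p\rangle,\qquad
\langle DS_qq,S_qq'\rangle=\langle(D+R)q,q'\rangle, \tag{4.6}
$$
$$
\langle S_pp,p'\rangle=\langle S_pp,Gq\rangle=\langle GS_qq,p\rangle=\langle S_qq,q'\rangle=\langle DS_qq,q'\rangle=0. \tag{4.7}
$$

*Proof.* Choose disjoint open intervals $I_+$ and $I_-$ inside pipes on which $D=\delta_+$ and $D=\delta_-$, respectively. Choose $\mu>0$ with $\|Gq\|\le\mu\|q\|$ on $Q_1$.

In each interval take $2\dim Q_1+\dim P_1$ hat functions with disjoint supports. If the supports are short enough, every $\varphi$ in their span satisfies $\|G\varphi\|\ge\mu\|\varphi\|$. The conditions $\varphi\perp Q_1$ and $G\varphi\perp P_1$ define subspaces $F_\pm$ of these spans with $\dim F_\pm\ge\dim Q_1$.

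Since $\delta_-\le D+R\le\delta_+$, there are piecewise constant functions $\alpha_\pm$ with
$$
\alpha_+^2+\alpha_-^2=1,\qquad \delta_+\alpha_+^2+\delta_-\alpha_-^2=D+R .
$$
Take linear isometries $U_\pm:\alpha_\pm Q_1\to F_\pm$ and set
$$
S_qq=U_+(\alpha_+q)+U_-(\alpha_-q).
$$
The two summands have disjoint supports and vanish at all vertices, and $D=\delta_\pm$ on $I_\pm$. Hence $S_q$ is an isometry with values in $\mathcal Q$ and $BS_q=0$. The second identity in (4.6) holds, and the last three terms in (4.7) vanish. Moreover,
$$
\|GS_qq\|\ge\mu\|q\|\ge\|Gq\|.
$$

It follows that $\Theta(GS_qq)=Gq$ defines a contraction $\Theta:GS_qQ_1\to P_1$. Since $H_p$ is infinite dimensional, there is a linear isometry $U$ from $P_1$ into $(P_1+GS_qQ_1)^\perp$. Set
$$
S_p=\Theta^*+U(I-\Theta\Theta^*)^{1/2}.
$$
The ranges of the two summands are orthogonal to each other and to $P_1=GQ_1$. Thus $S_p$ is an isometry, and the first two terms in (4.7) vanish. Finally,
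$$
\langle GS_qq,S_pp\rangle=\langle\Theta GS_qq,p\rangle=\langle Gq,p\rangle.\qquad\square
$$

### 4.3. The reduced spaces

We define
$$
\widehat P=(I+S_p)P_0+(I-S_p)P_1,\qquad \widehat Q=(I+S_q)Q_0+(I-S_q)Q_1. \tag{4.8}
$$
With $S=\operatorname{diag}(S_p,S_q)$, the space $\widehat P\times\widehat Q$ is the range of the map
$$
\mathcal I(x_0,x_1)=\frac{x_0+x_1}2+S\,\frac{x_0-x_1}2,\qquad x_j=(p_j,q_j)\in X_j .
$$
It contains $X_0$, because $\mathcal I(x_0,x_0)=x_0$.

**Lemma 4.3 (Equivalent coupled system).** *We have $\|\mathcal I(x_0,x_1)\|^2=\frac12(\|x_0\|^2+\|x_1\|^2)$. Put $\kappa=(q_0-q_1)/2$. Then $\mathcal I(x_0,x_1)$ solves the Galerkin model on $\widehat P\times\widehat Q$ if and only if, for $j=0,1$ and all $\varphi\in Q_j$,*
$$
\begin{aligned}
\dot p_j+Gq_j&=0,\\
\langle\dot q_j,\varphi\rangle-\langle p_j,G\varphi\rangle+\langle Dq_j+(-1)^jR\kappa,\varphi\rangle&=u\cdot B\varphi .
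\end{aligned}\tag{4.9}
$$
*The output of the model is $\frac12(Bq_0+Bq_1)$.*

*Proof.* Write $(\widehat p,\widehat q)=\mathcal I(x_0,x_1)$ and $(\widehat p',\widehat q')=\mathcal I(x_0',x_1')$. In each bilinear form of (2.1), the terms that contain $S$ exactly once vanish by (4.7). The isometry property and (4.6) therefore give
$$
\langle\widehat p,\widehat p'\rangle=\tfrac12\sum_j\langle p_j,p_j'\rangle,\qquad
\langle\widehat q,\widehat q'\rangle=\tfrac12\sum_j\langle q_j,q_j'\rangle,\qquad
\langle G\widehat q,\widehat p'\rangle=\tfrac12\sum_j\langle Gq_j,p_j'\rangle,
$$
$$
\langle D\widehat q,\widehat q'\rangle=\tfrac12\sum_j\langle Dq_j+(-1)^jR\kappa,q_j'\rangle,\qquad
B\widehat q=\tfrac12\sum_jBq_j .
$$
Insert these identities into (2.1) and vary $x_0'$ and $x_1'$ independently. The pressure equations hold in strong form because $GQ_j=P_j$. $\square$

## 5. Algorithm and stability of the reduced model

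The maps $S_p$ and $S_q$ do not occur in (4.9), so they never have to be computed.

**Algorithm 5.1.** Given $W$:

1. Form $X_0$ by (4.1) and assemble $A_0$.
2. Solve the Sylvester equation (4.2).
3. Form $X_1$ by (4.3), and $\tau$ and $R$ by (4.5).
4. Assemble the system (4.9).

After a Schur decomposition of $A_0$, the second step amounts to at most $3n$ shifted stationary problems on the network. Section A2 discusses their solution by finite elements.

**Lemma 5.2 (Exponential stability).** *For $u=0$, the energy of the Galerkin model on $\widehat P\times\widehat Q$ satisfies*
$$
\widehat E(t)\le2e^{-(t-s)/(27\tau)}\widehat E(s),\qquad t\ge s.
$$
*In particular, $\widehat T\le54\sqrt2\,\tau\le77\tau$.*

*Proof.* Measuring time in units of $\tau$ multiplies $G,D,R,A,A_0$ by $\tau$ and divides $Y,Z$ by $\tau$. We may therefore assume $\tau=1$. Then $\|Y\|\le1$, $0\le R\le1$ and $D+R\ge1$, and the estimates of Lemma 3.1 hold with $r$ replaced by $1$.

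For a solution of (4.9), set
$$
N=\|x_0\|^2+\|x_1\|^2=4\widehat E,\qquad K=\|q_0\|^2+\|q_1\|^2,
$$
$$
\Delta_1=|q_0|_D^2+|q_1|_D^2,\qquad\Delta_2=2\langle R\kappa,\kappa\rangle,\qquad\Delta=\Delta_1+\Delta_2 .
$$
Testing (4.9) with the solution, and noting that $\Delta_1\ge2|\kappa|_D^2$, we obtain
$$
\dot N=-2\Delta,\qquad 2\|\kappa\|^2\le\Delta,\qquad 2\|R\kappa\|^2\le\Delta_2. \tag{5.1}
$$

*Step 1: the fluxes.* Let $F_1=\langle x_1,Yx_0\rangle$ and write $Yx_0=(y_p,y_q)$. We have $y_p\in\operatorname{dom}G^*$ by Lemma 4.1 and $y_q\in Q_1$ by (4.3). Hence (4.9) for $j=1$ gives
$$
\begin{aligned}
\langle\dot x_1,Yx_0\rangle
&=-\langle Gq_1,y_p\rangle+\langle p_1,Gy_q\rangle-\langle Dq_1,y_q\rangle+\langle R\kappa,y_q\rangle\\
&=\langle x_1,A^*Yx_0\rangle+\langle R\kappa,y_q\rangle .
\end{aligned}
$$
For $j=0$, the equations read $\dot x_0=A_0x_0-g$, where $g$ is the orthogonal projection of $(0,R\kappa)$ onto $X_0$. By (4.2),
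$$
\dot F_1=-\langle q_1,q_0\rangle+\langle R\kappa,y_q\rangle-\langle x_1,Yg\rangle .
$$
Here $\langle q_1,q_0\rangle=K/2-2\|\kappa\|^2$. The sum of the other two terms is at most $\|R\kappa\|(\|x_0\|+\|x_1\|)$. With (5.1) we conclude that
$$
\dot F_1\le-K/2+\Delta+\sqrt{\Delta N}. \tag{5.2}
$$

*Step 2: the pressures.* Let $F_2=-\sum_j\langle q_j,Zp_j\rangle$. By compatibility, $Zp_j\in Q_j$ is an admissible test function. Thus
$$
\dot F_2=\sum_j\Big(-\|p_j\|^2+\langle Dq_j+(-1)^jR\kappa,Zp_j\rangle+\langle q_j,ZGq_j\rangle\Big).
$$
Lemma 3.1 yields $\|Zp_j\|\le\|p_j\|$ and
$$
\langle Dq_j,Zp_j\rangle\le|q_j|_D\|p_j\|,\qquad
\langle q_j,ZGq_j\rangle\le\|q_j\|^2+|q_j|_D\|q_j\| .
$$
Using $\sum_j\|p_j\|^2=N-K$, the Cauchy–Schwarz inequality and (5.1), we find
$$
\dot F_2\le-N+2K+\sqrt{2\Delta_1N}+\sqrt{\Delta_2N}\le-N+2K+2\sqrt{\Delta N}. \tag{5.3}
$$

*Step 3: a modified energy.* By (5.2), (5.3) and Young's inequality,
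$$
4\dot F_1+\dot F_2\le-N+4\Delta+6\sqrt{\Delta N}\le-N/2+22\Delta .
$$
Let $\mathcal L=11N+4F_1+F_2$. Since $|F_1|\le N/2$ and $|F_2|\le N/2$, we have
$$
\tfrac{17}2N\le\mathcal L\le\tfrac{27}2N,\qquad \dot{\mathcal L}\le-N/2\le-\mathcal L/27 .
$$
The assertion follows from Gronwall's lemma and $27/17<2$. $\square$

The next lemma shows that the oscillating basis functions do not spoil the approximation of the state. The error is controlled, uniformly in time, by approximation errors in $W$ and $GW$.

**Lemma 5.3 (Error estimate).** *Let $x=(p,q)$ be a classical solution of (2.1) with $x(0)=0$. Let $\widehat x$ be the solution of the Galerkin model on $\widehat P\times\widehat Q$ with the same input and $\widehat x(0)=0$. For any $w\in C^1([0,\infty);W)$ with $w(0)=0$, put $\eta=q-w$. Then*
$$
\|x(t)-\widehat x(t)\|\le\|\eta(t)\|+2\operatorname{dist}(p(t),GW)+77\,T\max_{[0,t]}\big(\|G\eta\|+\|\dot\eta+D\eta\|\big).
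$$

*Proof.* Let $\pi_j$ be the orthogonal projection onto $P_j$, and let $z_j=(\pi_jp,w)$. The fluxes of $z_0$ and $z_1$ agree, and $\langle p-\pi_jp,G\varphi\rangle=0$ for $\varphi\in Q_j$. Hence $(z_0,z_1)$ satisfies (4.9) up to residuals that are the orthogonal projections of $-(G\eta,\dot\eta+D\eta)$ onto $X_j$. By Lemma 4.3, Duhamel's formula and $\widehat T\le77T$, the last term of the estimate bounds $\|\widehat x-\mathcal I(z_0,z_1)\|$.

Further, $\mathcal I(z_0,z_1)=z_0+\mathcal I(0,z_1-z_0)$ and $\|z_1-z_0\|\le\|p-\pi_0p\|$. Therefore the first two terms bound $\|x-\mathcal I(z_0,z_1)\|$. $\square$

### Summary

We can now state the main result.

**Theorem 5.4.** *Let $d\ge0$ satisfy (F), and let $T$ be the decay time of the network. Let $W\subset\mathcal Q$ have finite dimension $n$, with $1\in GW$. Then the spaces (4.8) satisfy*
$$
\widehat P\supset GW,\qquad\widehat Q\supset W,\qquad\dim\widehat P\le5n,\qquad\dim\widehat Q\le10n .
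$$
*The Galerkin model on $\widehat P\times\widehat Q$, which Algorithm 5.1 computes, is well-posed and has the properties (P1)–(P4). For $u=0$ and $t\ge s$,*
$$
\widehat E(t)\le2\,e^{-(t-s)/(27T)}\,\widehat E(s),\qquad\text{and}\qquad\widehat T\le77\,T .
$$
*For $W=W^L$, with any $L\ge1$ and $s_0\ge0$, the model matches $2L$ moments at $s_0$ and has order at most $15(m(L+1)+1)$.*

*Proof.* The inclusions and the dimension bounds follow from Section 4.3 and (4.4). The model is a linear ordinary differential equation with positive definite mass matrix, so it is well-posed.

Testing (2.1) with $1\in\widehat P$ gives (P1), because $-\langle Gq,1\rangle=\sum_v(Bq)_v$ for $q\in\mathcal Q$. Testing with the solution gives (P2). Property (P3), with the stated constants, follows from Lemma 5.2 and $\tau\le T$. It implies that $\widehat A$ is invertible, which gives (P4). The last assertion follows from Lemma 3.2. $\square$

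**Remark 5.5 (Positive friction).** If $\delta_->0$, Step 2 alone recovers the stability assertion of [3, Theorem 5.5]; see also [4, Theorem 4.3]. Consider the Galerkin model on any compatible pair, and measure time in units of $\tau_0=\max\{\|A^{-1}\|,1/\delta_-\}$. Put $N=\|x\|^2$, $\Delta=|q|_D^2\ge\|q\|^2$ and $F=-\langle q,Zp\rangle$. Then
$$
\dot F\le-N+2\Delta+\sqrt{2\Delta N}\le-N/2+3\Delta .
$$
The functional $\frac32N+F$ lies between $N$ and $2N$, and we obtain $E(t)\le2e^{-(t-s)/(4\tau_0)}E(s)$. Thus the model on $X_0$, of order at most $3n$, suffices when $1/\delta_-$ is not much larger than $T$.

# Part II: Sharpness

## 6. Comparison of reduced models

### 6.1. Loss of uniform decay without the second space

We first show that the compatibility conditions of [3] do not suffice under (F). Consider the two pipes $[0,1]$ and $[1,2]$ with $a=b=1$. Let $d=0$ on the first pipe and $d=1$ on the second. Then (F) holds, so $T<\infty$.

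As in the tests of [3, Section 6], we generate the Krylov space from the left input. Let $q(\xi,s)$ be the flux component of $x_u(s)$ for $u=(1,0)$. For $s_0>0$, the construction of [3], applied to the differential equations, gives
$$
Q=\mathcal W+\operatorname{span}\{1,\xi\},\qquad P=GQ,\qquad
\mathcal W=\operatorname{span}\{\partial_s^lq(\cdot,s_0):0\le l<L\}.
$$

**Lemma 6.1.** *For every fixed $L\ge1$, the decay time of this model tends to infinity as $s_0\to\infty$.*

*Proof.* Put $k=\sqrt{s^2+s}$ and $\zeta=(k/s)\tanh k$. Solving the differential equations gives
$$
q(\xi,s)=\frac{\cosh(s(1-\xi))+\zeta\sinh(s(1-\xi))}{\zeta\cosh s+\sinh s}\quad\text{on }[0,1],
$$
and $q(\xi,s)=q(1,s)\cosh(k(2-\xi))/\cosh k$ on $[1,2]$.

On the complex disc $|s-s_0|\le s_0/2$ we have $\zeta\to1$ as $s_0\to\infty$. Hence $q(\xi,s)=e^{-s\xi}+O(e^{-s_0/2})$ on this disc, uniformly in $\xi\in[0,2]$. Cauchy's estimates yield
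$$
s_0^l\,\partial_s^lq(\xi,s_0)=(-s_0\xi)^le^{-s_0\xi}+O(e^{-s_0/2}).
$$
After multiplication by $\sqrt{s_0}$, the Gram matrix of these $L$ functions converges to a positive definite matrix. It follows that the unit vectors of $\mathcal W$ tend to zero uniformly in $L^2(\varepsilon,2)$, for each $\varepsilon>0$. In particular, $\mathcal W$ becomes asymptotically orthogonal to $\operatorname{span}\{1,\xi\}$. By compactness of the embedding $H^1\subset L^2$, the norm $\mu$ of $G|_{\mathcal W}$ tends to infinity.

Let $\varphi$ maximize $\|G\varphi\|$ over the unit vectors of $Q$, and let $\omega$ be the maximum. Write $\varphi=w+v$ with $w\in\mathcal W$ and $v$ affine. Then
$$
\|w\|^2+\|v\|^2\to1,\qquad \mu\le\omega\le\mu\|w\|+O(1).
$$
Thus $\|w\|\to1$ and $\|v\|\to0$. Since $D$ vanishes on $[0,1]$, we obtain $\|D\varphi\|\to0$.

The maximizer satisfies $\langle G\varphi,G\varphi'\rangle=\omega^2\langle\varphi,\varphi'\rangle$ for all $\varphi'\in Q$. For $x=(iG\varphi/\omega,\varphi)$ this implies $\|(i\omega-\widehat A)x\|\le\|D\varphi\|$. Hence $\widehat\Psi\to0$, and (2.2) gives the claim. $\square$

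**Remark 6.2.** Now let $d=\varepsilon>0$ on the first pipe. This changes $\Psi$ by at most $\varepsilon$, so $T$ stays bounded for small $\varepsilon$. For fixed large $s_0$, the reduced model depends continuously on $\varepsilon$ at $\varepsilon=0$. Choosing $\varepsilon=\varepsilon(s_0)$ small enough, we still have $\widehat\Psi\to0$. Thus $\widehat T/T$ is unbounded for the construction of [3] even among networks with positive friction.

### 6.2. Lower bounds

Condition (F) cannot be dropped. If it fails, there is a flux $0\ne\nu\in\mathcal N$ with $D\nu=0$; see Section A1. No Galerkin model with $\nu\in Q$ then satisfies (P3) or (P4). The two quantitative bounds of Theorem 5.4 are sharp in the following sense.

**Lemma 6.3.** *Assume (F).*

*(a) There is a space $W$ with $\dim W\le5$ and $1\in GW$ such that every Galerkin model containing $GW\times W$ has $\widehat T\ge T/3$.*

*(b) Suppose that some pipe is frictionless. For each $n\ge2$ there is a space $W$ with $\dim W=n$ and $1\in GW$ such that every exponentially stable Galerkin model containing $GW\times W$ has order at least $3(n-1)$.*

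*Proof.* (a) By (2.2), there are $\omega\in\mathbb R$ and a complex unit vector $x=(p,q)\in\operatorname{dom}A$ with $\|(i\omega-A)x\|\le3/T$. Let $W$ be spanned by $Z1$ and the real and imaginary parts of $q$ and $Zp$. The complexified state space of every model containing $GW\times W$ contains $x$, and $\widehat Ax$ is the orthogonal projection of $Ax$ onto it. Hence $\widehat\Psi\le3/T$, and (2.2) applies.

(b) Let $W'$ be spanned by $n-1$ translates of a hat function with disjoint supports in the frictionless pipe. Set $W=W'+\operatorname{span}\{Z1\}$. There is $\mu>0$ such that $D\varphi=0$ and $\langle G\varphi,G\varphi'\rangle=\mu^2\langle\varphi,\varphi'\rangle$ for all $\varphi,\varphi'\in W'$.

Therefore $i\mu-\widehat A$ maps the complex span of the vectors $(iG\varphi/\mu,\varphi)$, $\varphi\in W'$, into the orthogonal complement of $GW'\times W'$ in the reduced space. For an exponentially stable model this map is injective. The order is thus at least $2(n-1)+(n-1)$. $\square$

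Since $\dim(GW\times W)\le2n$, part (b) shows that the number of added basis functions must in general grow linearly with $n$.

## 7. Discussion

Theorem 5.4 shows that the Galerkin framework of [3] extends to all networks satisfying (F), with a loss of only absolute factors in the order and in the decay time. We have not optimized these factors, and gaps remain between $3$ and $15$ and between $1/3$ and $77$. For networks with few cycles, our models can be larger than those of [3].

The final spaces need not satisfy $G\widehat Q=\widehat P$, and the oscillating functions need not belong to a prescribed finite element space. The model is a Galerkin projection of the differential equations themselves. Its mass and output are carried by the mean state $(x_0+x_1)/2$, which by (4.9) satisfies the local mass balance exactly.

Numerical tests and an extension to nonlinear friction are left for future work.

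# Appendix. Part III: Functional analytic background

## A1. The infinite dimensional problem

*Proof of Lemma 2.1.* If (F) fails, let $\nu$ be the unit flow along a frictionless cycle or along a frictionless path between two ports. Then $\nu\in\mathcal N$ and $D\nu=0$, so $A(0,\nu)=0$. Hence steady states are not unique and $T=\infty$.

Now assume (F). Let $\mathcal E_+$ be the set of pipes with $d>0$, and let $\|\cdot\|_+$ be the weighted $L^2$ norm over $\mathcal E_+$. When all ports are merged into one vertex, the frictionless pipes form a forest. A forest with at least one edge has at least two leaves, so we can repeatedly remove a leaf other than the merged vertex. This numbers the frictionless pipes $e_1,e_2,\dots$ in such a way that $e_i$ has an end $v_i\in\mathcal V_0$ at which every other pipe belongs to $\mathcal E_+\cup\{e_1,\dots,e_{i-1}\}$. There is at least one such other pipe, because $v_i$ is not a port.

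Let $x=(p,q)\in\operatorname{dom}A$ and $(i\omega-A)x=f$ with $\omega\in\mathbb R$. Below, $c$ denotes constants independent of $\omega$, $x$ and $f$. On each pipe, $w=(\sqrt a\,p,\sqrt b\,q)$ satisfies
$$
\partial_\xi w=-i\omega\sqrt{ab}\begin{pmatrix}0&1\\1&0\end{pmatrix}w+g,\qquad|g|\le c(|w|+|f|).
$$
The first term does not change $|w|$. Gronwall's lemma thus gives $\max_e|w|\le c(\min_e|w|+\|f\|)$. We apply this first on $\mathcal E_+$ and then on $e_1,e_2,\dots$, using the coupling conditions at $v_i$. The result is
$$
\|x\|_\infty\le c(\|x\|_++\|f\|). \tag{A.1}
$$

The identity $\operatorname{Re}\langle f,x\rangle=|q|_D^2$ gives $\|q\|_+^2\le c\|f\|\|x\|$. Integrating the imaginary part of $\partial_\xi(p\bar q)$ over the pipes of $\mathcal E_+$ gives
$$
|\omega|\,\|p\|_+^2\le|\omega|\,\|q\|_+^2+c\big(\|x\|_\infty^2+\|f\|\|x\|\big).
$$
For $|\omega|\ge1$, these estimates and (A.1) imply
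$$
\|x\|_\infty^2\le c\big(\|f\|\|x\|_\infty+\|f\|^2+|\omega|^{-1}\|x\|_\infty^2\big).
$$
Hence $\|x\|\le c\|f\|$ for all sufficiently large $|\omega|$.

Since $A$ has compact resolvent, it remains to exclude imaginary eigenvalues. Let $f=0$, so that $q=0$ on $\mathcal E_+$. If $\omega\neq0$, then also $p=0$ on $\mathcal E_+$, and (A.1) gives $x=0$. If $\omega=0$, then $q$ is constant on each pipe, and the flux balances at $v_1,v_2,\dots$ give $q=0$. The pressure is then constant and vanishes at the ports, so again $x=0$.

Therefore $\Psi>0$, and $T<\infty$ by (2.2). $\square$

## A2. Finite element approximation

Algorithm 5.1 can be carried out with a full order model, and this model need not be uniformly exponentially stable. Let $Q_h\subset\mathcal Q$ be the piecewise linear fluxes on a mesh of size $h$. Let $P_h=GQ_h$ be the piecewise constant pressures, and let $A_h$ be the generator of the Galerkin model on $X_h=P_h\times Q_h$. Since $\mathcal N\subset Q_h$, we have $ZP_h\subset Q_h$. Thus $W\subset Q_h$ implies $X_0\subset X_h$.

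**Lemma A2.1.** *Assume (F). Fix $W\subset Q_{h_0}$ with $1\in GW$, and consider refinements of this mesh with $h\to0$. For sufficiently small $h$, depending on $W$, the equation*
$$
A_h^*Y_h+Y_hA_0=-\Pi
$$
*has a unique solution $Y_h:X_0\to X_h$, and $Y_h\to Y$. With $Y_h$ in place of $Y$ in (4.3) and (4.5), Lemmas 4.2, 4.3 and 5.2 remain valid. The resulting time scale $\tau_h$ converges to $\tau\le T$.*

*Proof.* By Lemma 3.1, $D$ is positive definite on $\mathcal N$. Define $\Lambda g\in\mathcal N$ by $\langle D\Lambda g,\nu\rangle=\langle g,\nu\rangle$ for all $\nu\in\mathcal N$. Testing the stationary problem with $\mathcal N$ and with the range of $Z$ gives
$$
-A^{-1}(f,g)=\big(Z^*(DZf-g),\ Zf+\Lambda g\big).
$$
Extend $A_h^{-1}$ by zero on $X_h^\perp$. The same formula then holds for $-A_h^{-1}$ with $Z$ replaced by $Z\pi_h$, where $\pi_h$ is the orthogonal projection onto $P_h$. The operator $Z:H_p\to H_q$ is compact, so $A_h^{-1}\to A^{-1}$ in norm.

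Equation (4.2) is equivalent to $Y+A^{-*}YA_0=-A^{-*}\Pi$, and likewise for $Y_h$. Every eigenvalue $\lambda$ of $A_0$ has $\operatorname{Re}\lambda\le0$, so $I+\lambda A^{-*}$ is invertible. Triangularizing $A_0$ shows that the map $Y\mapsto Y+A^{-*}YA_0$ is invertible. By norm convergence, the discrete equation is uniquely solvable for small $h$, and $Y_h\to Y$.

Lemmas 4.2 and 4.3 do not use the Sylvester equation. In Lemma 5.2 it enters only in Step 1. Since now $X_1\subset X_h$, that step holds with $A_h^*$ and $Y_h$ in place of $A^*$ and $Y$. $\square$
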